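\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\wsks}{\ensuremath{\mathsf{WS}\kappa\mathsf{S}}}
\newcommand{\isdef}{\stackrel{\scriptscriptstyle\mathsf{def}}{=}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\card}[1]{\lVert #1\rVert}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cI}{\mathsf{I}}
\newcommand{\pA}{\mathcal{A}}
\newcommand{\pB}{\mathcal{B}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\mk}{\mathrm{m}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vR}{\mathbf{R}}
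\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}

\begin{frontmatter}

\title{A Direct Soundness Proof for the Verification of Systems with Recursive Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bozga, Iosif and Sifakis prove safety properties of parametric
component-based systems, specified by tight inductive definitions, by
checking that a \wsks\ formula is unsatisfiable. We give a short,
self-contained proof of their soundness theorem. It concerns the same
formul{\ae}, up to three misprints whose correction we show to be necessary.
The proof reads a satisfying valuation off an erroneous run and the
derivation of its initial configuration. It needs neither canonical models
nor symmetry reduction, and it drops the requirement that each variable be
instantiated exactly once: it suffices that the rules be tight and declare
at most one component each, in a specified state. We also give a short proof
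of the companion undecidability theorem for linear architectures, using four
interaction types.
\end{abstract}

\begin{keyword}
Parameterized Verification \sep Inductive Definitions \sep Structural Invariants
\end{keyword}

\end{frontmatter}

\section{Introduction}

A distributed protocol is usually designed for a whole family of networks,
such as all rings or all trees, and its correctness is a statement about
every member of the family. When the wiring of the network is described
separately from the behavior of its components, the family can be generated
by a few recursive rules. Bozga, Iosif and Sifakis~\cite{BIS} write these
rules in a resource logic. They show that the reachability of deadlocks and
of error states is undecidable in this setting, and propose a sufficient
test for safety. The rules are translated into a formula of \wsks, the weak
monadic second-order logic of $\kappa$ successors, which asks for an error
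that is compatible with certain structural invariants. Their main theorem
\cite[Theorem~3]{BIS} states that the whole family is safe if this formula is
unsatisfiable.\footnote{Numbered references to \cite{BIS} follow the arXiv
version.} The purpose of this paper is to prove that theorem more simply.

\subsection{Running Example}
\label{sec:example}

Consider philosophers, of type $\mathsf{P}$, and forks, of type $\mathsf{F}$,
placed around a table. Let $\nm{Eat}(x,y)$ abbreviate
$\mathsf{Get}(x,x,y)*\mathsf{Put}(x,x,y)$, the two interactions by which
philosopher $x$ picks up and puts down the forks $x$ and $y$. The following
rules generate all tables with at least two seats, with every philosopher
waiting ($w$) and every fork free ($f$):
\begin{align*}
\nm{Table}() &\leftarrow \exists x\exists y~.~\mathsf{P}^w(x)*\nm{Eat}(x,y)*\nm{Row}(y,x)\\
\nm{Row}(x,y) &\leftarrow \exists z~.~\mathsf{P}^w(x)*\nm{Fork}(x)*\nm{Eat}(x,z)*\nm{Row}(z,y)\\
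\nm{Row}(x,y) &\leftarrow \mathsf{P}^w(x)*\nm{Fork}(x)*\nm{Eat}(x,y)*\nm{Fork}(y)\\
\nm{Fork}(x) &\leftarrow \mathsf{F}^f(x)
\end{align*}
The connective $*$ forbids declaring the same component twice, but it lets a
philosopher and a fork share an index. The verification condition sees only
the tree of rule applications. To find the participants of an interaction,
it follows variables down this tree. For instance, the fork $x$ mentioned in
the first rule is declared at the very bottom.

\subsection{Contributions of this Work}

The proof in \cite[\S5--6]{BIS} goes from trees to systems. It associates a
characteristic formula, a canonical store and a canonical model with every
tree. It shows that each model is symmetric to a canonical one and that
symmetry preserves executions. It then shows that the formul{\ae} define
exactly the transitions and the invariants of the canonical model. This
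takes twelve lemmas and a symmetry theorem. It also takes a syntactic
restriction, meant to ensure that every variable leads to exactly one
component atom, which the rules above violate.

We go in the opposite direction. Soundness asks for just one satisfying
valuation, and we may assume that an erroneous system is given. The
derivation of that system is a tree in which all variables already have
values. This shortens the argument in three ways.
\begin{enumerate}
\item By the meaning of $*$, each component is declared at exactly one node,
  so the given run is already a sequence of labelings of the tree. No second
  model has to be built and compared with the first.
\item Paths need not be unique. The value of a variable is constant along
  each of its paths, so all those that end at a component of the required
  type end at the same node (Lemma~\ref{lem:path}).
\item The formula for transitions need not be exact. It is enough that it be
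  correct when its first argument is a set of places of the given system
  (Lemma~\ref{lem:flow}). The invariants are then checked along the given
  run, without determining the sets that they define.
\end{enumerate}
The whole proof is in \S\ref{sec:soundness} and relies on no external result.
It establishes \cite[Theorem~3]{BIS} under weaker hypotheses on the rules
(Theorem~\ref{thm:sound}). The formul{\ae} are those of \cite{BIS}, except
for three misprints, each of which would make the theorem false
(\ref{app:misprints}).

Sections~\ref{sec:systems} and~\ref{sec:logic} recall the systems and the
logic of \cite{BIS}. Section~\ref{sec:problems} defines the decision problems
and gives a short proof of their undecidability, which is not used later.
Section~\ref{sec:verification} states the verification conditions and proves
them sound. Section~\ref{sec:related} discusses earlier work and
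Section~\ref{sec:conclusion} concludes.

\section{Component-based Systems}
\label{sec:systems}

A \emph{signature} has finitely many \emph{component types}, \emph{ports} and
\emph{interaction types}. Each port $p$ belongs to one component type
$\nm{comp}(p)$, and each interaction type $\cI$ comes with a nonempty tuple
of ports $\tuple{p_1,\ldots,p_k}$. A \emph{behavior map} $\beta$ gives each
component type $\cC$ a finite set of states $Q_\cC$ and moves
$q\xrightarrow{p}q'$ between them, labeled by ports of $\cC$. The sets
$Q_\cC$ are pairwise disjoint, with union $Q$. We write $\nm{Sync}(\cI)$ for
the set of tuples of moves $\tuple{q_i\xrightarrow{p_i}q'_i}_{i\le k}$ labeled
by the ports of $\cI$.

An \emph{architecture} $\alpha$ is a set of \emph{components} $\cC[u]$ and
\emph{interactions} $\cI[u_1,\ldots,u_k]$, with indices from a countably
infinite set. The \emph{participants} of this interaction are
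$\nm{comp}(p_i)[u_i]$, for $i\le k$. The executions of $\alpha$ are those of
the following Petri net. There is a \emph{place} $q[u]$ for each
$\cC[u]\in\alpha$ and $q\in Q_\cC$. For each interaction
$\cI[u_1,\ldots,u_k]\in\alpha$ whose participants are pairwise distinct
components of $\alpha$, and each
$\tuple{q_i\xrightarrow{p_i}q'_i}_{i\le k}\in\nm{Sync}(\cI)$, there is a
\emph{transition} $t$ with
\[\pre{t}=\{q_i[u_i]\mid i\le k\},\qquad \post{t}=\{q'_i[u_i]\mid i\le k\}.\]
A \emph{marking} (called precise in \cite{BIS}) is a set containing exactly
one place of each component. The transition $t$ is \emph{enabled} in $\mk$ if
$\pre{t}\subseteq\mk$. Firing it updates the states of its participants,
which yields the marking $(\mk\setminus\pre{t})\uplus\post{t}$. A
\emph{deadlock} is a marking that enables no transition.

\section{The Configuration Logic}
\label{sec:logic}

A \emph{configuration} $(\alpha,\mk)$ is an architecture with a marking. The
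\emph{composition} of configurations is their union, and is defined only if
no component or interaction occurs in two of them. Formul{\ae} are given by
\[\psi ::= \mathsf{emp}\mid\cC^q(x)\mid\cC(x)\mid\cI(x_1,\ldots,x_k)\mid
\pA(x_1,\ldots,x_n)\mid\psi*\psi\mid\exists x~.~\psi .\]
The predicate symbols $\pA$ are defined by a finite set $\Delta$ of
\emph{rules} $\pA(x_1,\ldots,x_n)\leftarrow\psi$, whose \emph{parameters}
$x_1,\ldots,x_n$ are the free variables of the \emph{body} $\psi$.

Satisfaction is defined inductively, relative to a \emph{store} $s$ that maps
variables to indices. The formula $\mathsf{emp}$ describes the empty
configuration. The \emph{component atoms} $\cC^q(x)$ and $\cC(x)$ describe the
single component $\cC[s(x)]$, in state $q$ and in any state, respectively.
The \emph{interaction atom} $\cI(x_1,\ldots,x_k)$ describes the single
interaction $\cI[s(x_1),\ldots,s(x_k)]$. The connective $*$ denotes
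composition, and $\exists$ has its usual meaning. A \emph{predicate atom}
$\pA(z_1,\ldots,z_n)$ holds under $s$ if the body of some rule
$\pA(x_1,\ldots,x_n)\leftarrow\psi$ holds under a store that maps each $x_j$
to $s(z_j)$. After renaming bound variables, we write each body as an
existentially quantified $*$-conjunction of atoms.

The initial configurations are the models of a sentence $\phi$. Soundness is
proved under the two assumptions below, for tight sets of rules.

\begin{assumption}\label{ass:root}
$\Delta$ contains a rule $\rho_\phi=(\pA_\phi()\leftarrow\phi)$, and
$\pA_\phi$ has no other occurrence in $\Delta$.
\end{assumption}

\begin{assumption}\label{ass:one}
Each rule has at most one component atom, and this atom is of the form
$\cC^q(x)$.
\end{assumption}

\begin{definition}[{\cite[Definition~10]{BIS}}]
A \emph{profile} assigns a component type to each argument position of each
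predicate symbol. A rule \emph{provides} the type $\cC$ for a variable $z$ if
its body contains an atom $\cC^q(z)$, or a predicate atom with $z$ in a
position of type $\cC$. The set $\Delta$ is \emph{tight} if, for some
profile, every rule provides
\begin{itemize}
\item for each parameter, the type of its position in the head, and
\item for each argument $z_i$ of an interaction atom $\cI(z_1,\ldots,z_k)$ of
  the body, the type $\nm{comp}(p_i)$, where $p_i$ is the $i$-th port of $\cI$.
\end{itemize}
\end{definition}

The first assumption is \cite[Assumption~1]{BIS}. The second is part of
\cite[Assumption~2]{BIS}, which requires in addition that the variable of the
component atom be passed to no predicate atom, and every other variable to
exactly one. Our version can always be arranged, preserving models and
tightness: replace each component atom by a fresh unary predicate that has
one rule for each allowed state.

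\begin{example}
The rules of \S\ref{sec:example} satisfy both assumptions, with
$\pA_\phi=\nm{Table}$. They are tight for the profile that gives every
position the type $\mathsf{F}$.
\end{example}

\section{Decision Problems}
\label{sec:problems}

The query $\nm{deadlock}(\phi,\Delta,\beta)$ asks whether a deadlock is
reachable from some model of $\phi$. The query
$\nm{reach}(\phi,\tuple{q_1,\ldots,q_n},\Delta,\beta)$ asks the same about a
marking that contains $n$ distinct places $q_1[u_1],\ldots,q_n[u_n]$.

Over a signature with one component type $\cC$, a sentence is \emph{linear}
if the components of each of its models can be listed as
$\cC[u_1],\ldots,\cC[u_n]$ so that the interactions are exactly the
$\cI[u_i]$, for unary $\cI$, and the $\cI[u_i,u_{i+1}]$, for binary $\cI$.
The next result includes \cite[Theorem~1]{BIS}, where a signature with ten
interaction types is used. As in \cite{Suzuki,BIS}, each component simulates
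a tape cell. We let the control state travel with the head, in unary, so
that no controller and no forwarding of commands are needed.

\begin{theorem}\label{thm:undec}
Fix a signature with one component type, whose interaction types include
four binary ones with eight distinct ports. Then
$\nm{deadlock}(\phi,\Delta,\beta)$ and
$\nm{reach}(\phi,\tuple{q_1},\Delta,\beta)$ are undecidable for linear
sentences $\phi$.
\end{theorem}

\begin{proof}
We reduce from the halting problem on blank tape, for deterministic Turing
machines $M$ that move at each step and never move left of the starting
cell. Add an end marker $\#$ and a non-halting state $\ell$. On $\#$, each
non-halting state moves left and becomes $\ell$; on other symbols, $\ell$
moves right and remains $\ell$. These moves do not change the tape. Started
on $\square^n\#$, with $n\ge1$ blanks, the new machine stays within these
cells, and it halts for some $n$ if and only if $M$ halts.

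Number its states $0,\ldots,N$, with $0$ initial. Put $\delta(a,k)=\nm{halt}$
if $k$ is halting, and $\delta(a,k)=(b,k',D)$ if in state $k$, reading $a$,
the machine writes $b$, enters $k'$ and moves in direction $D\in\{L,R\}$. Name
the ports of the four interaction types $\tuple{e_R!,e_R?}$ and
$\tuple{e_L?,e_L!}$, for $e\in\{\nm{tick},\nm{go}\}$. A component has the
states $(a,k)$, $(a,k,D)$ and $\nm{halt}$, and the following moves, with $k<N$
in the first line:
\begin{align*}
(a,k+1,D)&\xrightarrow{\nm{tick}_D!}(a,k,D) & (a,k)&\xrightarrow{\nm{tick}_D?}(a,k+1)\\
(a,0,D)&\xrightarrow{\nm{go}_D!}(a,0) & (a,k)&\xrightarrow{\nm{go}_D?}\delta(a,k).
\end{align*}
Let $\nm{Cell}^q(x)$ be the $*$-conjunction of $\cC^q(x)$ and all unary atoms
$\cI(x)$, and $\nm{Link}(x,y)$ that of all binary atoms $\cI(x,y)$. Define
\begin{gather*}
\phi\isdef\exists x\exists y~.~\nm{Cell}^{\delta(\square,0)}(x)*\nm{Link}(x,y)*\pA(y),\\
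\pA(x)\leftarrow\exists y~.~\nm{Cell}^{(\square,0)}(x)*\nm{Link}(x,y)*\pA(y),\qquad
\pA(x)\leftarrow\nm{Cell}^{(\#,0)}(x).
\end{gather*}
Encode a machine configuration with state $k$ by putting the scanned cell,
with content $a$, in state $\delta(a,k)$, and every other cell, with content
$c$, in state $(c,0)$. The sentence $\phi$ is linear, and its models encode
the initial configurations on the tapes $\square^n\#$. If the scanned cell is
in state $(b,k',D)$, the only possible continuation consists of $k'$ ticks and
one $\nm{go}$ with its neighbor in direction $D$, and this yields the encoding
of the next configuration. If it is in state $\nm{halt}$, nothing is enabled.
So both queries, with $q_1=\nm{halt}$, are positive exactly when $M$ halts.
\end{proof}

\section{Parametric Verification using Structural Invariants}
\label{sec:verification}

Fix a behavior map $\beta$, a sentence $\phi$ and a tight set of rules $\Delta$
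satisfying Assumptions~\ref{ass:root} and~\ref{ass:one}. Let $\kappa\ge1$
bound the number of predicate atoms in a body.

\subsection{Verification Conditions}
\label{sec:conditions}

This subsection recalls the formul{\ae} of \cite[\S6]{BIS} that occur in the
theorem. A \emph{node} is a word over $\{1,\ldots,\kappa\}$. The logic \wsks\
has the root $\epsilon$ and the successor functions $v\mapsto vd$, and it
quantifies over nodes and finite sets of nodes. Its satisfiability problem
is decidable \cite{TW}. Routine first-order conditions are stated below in
words.

\paragraph{Rewriting trees and markings}
A \emph{rewriting tree} is a finite prefix-closed set $\tree$ of nodes, each
node $w$ being labeled with a rule $\rho_w$. The root, and no other node, is
labeled $\rho_\phi$. If the body of $\rho_w$ has $h$ predicate atoms, then the
children of $w$ are $w1,\ldots,wh$, and $\rho_{wd}$ is a rule for the
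predicate of the $d$-th atom. A node \emph{has type} $\cC$ if its rule contains
a component atom of type $\cC$. The formula $\nm{RewrTree}$ says that the set
variables $\vR=\tuple{R_\rho}_{\rho\in\Delta}$ are the label classes
$R_\rho=\{w\mid\rho_w=\rho\}$ of a rewriting tree. All formul{\ae} below share
the free variables $\vR$, which we leave implicit.

A tuple of set variables $\vX=\tuple{X_q}_{q\in Q}$ stands for the set of pairs
$\{(q,v)\mid v\in X_q\}$. The formula $\nm{Mark}(\vX)$ says that $\vX$ consists
of one pair $(q,v)$ with $q\in Q_\cC$ for each type $\cC$ and each node $v$ of
type $\cC$. The formula $\nm{Init}(\vY)$ says that $\nm{Mark}(\vY)$ holds and
that $(q,v)\in\vY$ exactly when $\rho_v$ has a component atom with state $q$.
As in \cite{BIS}, $\card{\vX\cap\vY}$ counts the nodes of
$\bigcup_q(X_q\cap Y_q)$. This is the number of common pairs whenever one of
the two sets has at most one pair per node.

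\paragraph{Paths}
A \emph{slot} is a pair $(\rho,z)$, where $z$ is a parameter or a quantified
variable of the rule $\rho$. It is \emph{final} if $\rho$ has a component atom
with argument $z$. We write $(\rho,z)\xrightarrow{d}(\rho',x_j)$ if $\rho'$ has
head $\pA(x_1,\ldots,x_n)$ and the $d$-th predicate atom of $\rho$ is
$\pA(z_1,\ldots,z_n)$, with $z_j=z$. (These are the states and transitions of
the path automata of \cite{BIS}.) The formula $\nm{Path}^z_\rho(x,y)$ says that
there are pairwise disjoint sets $W_\sigma$, one per slot $\sigma$, such that:
\begin{enumerate}
\item[(P1)] $x\in W_{(\rho,z)}$, and $y\in W_\sigma$ for some final $\sigma$;
\item[(P2)] if $v\in W_\sigma$ and $v\ne y$, then $vd\in W_{\sigma'}$ for some
  $\sigma\xrightarrow{d}\sigma'$;
\item[(P3)] if $v'\in W_{\sigma'}$ and $v'\ne x$, then $v'=vd$ with
  $v\in W_\sigma$, for some $\sigma\xrightarrow{d}\sigma'$;
\item[(P4)] $W_{(\rho',z')}\subseteq R_{\rho'}$ whenever $z'$ is a parameter of
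  $\rho'$.
\end{enumerate}

\paragraph{The flow formula}
The formula $\Phi(\vU,\vV)$ is the disjunction, over all rules $\rho$, all
interaction atoms $\cI(z_1,\ldots,z_k)$ of $\rho$ and all tuples
$\tuple{q_i\xrightarrow{p_i}q'_i}_{i\le k}\in\nm{Sync}(\cI)$, of
\begin{equation}\label{eq:flow}
\begin{split}
\exists y_0\ldots\exists y_k~.~&R_\rho(y_0)\wedge\bigwedge_{i=1}^k\nm{Path}^{z_i}_\rho(y_0,y_i)
\wedge\bigwedge_{\substack{1\le i<j\le k\\ \nm{comp}(p_i)=\nm{comp}(p_j)}}y_i\ne y_j\\
&\wedge\vU=\{(q_i,y_i)\mid 1\le i\le k\}\wedge\vV=\{(q'_i,y_i)\mid 1\le i\le k\}.
\end{split}
\end{equation}

\paragraph{Invariants and errors}
Traps $\theta$, mutexes $\omega$, the corresponding invariants $\Theta$ and
$\Omega$, and the two kinds of errors are expressed as follows:
\begin{align*}
\theta(\vZ)&\isdef\forall\vU\forall\vV~.~\Phi(\vU,\vV)\rightarrow
  \big(\card{\vZ\cap\vU}\ge1\rightarrow\card{\vZ\cap\vV}\ge1\big)\\
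\omega(\vZ)&\isdef\forall\vU\forall\vV~.~\Phi(\vU,\vV)\rightarrow
  \bigwedge_{c\in\{0,1\}}\big(\card{\vZ\cap\vU}=c\leftrightarrow\card{\vZ\cap\vV}=c\big)\\
\Theta(\vX,\vY)&\isdef\nm{Mark}(\vX)\wedge\forall\vZ~.~
  \big(\card{\vY\cap\vZ}\ge1\wedge\theta(\vZ)\big)\rightarrow\card{\vX\cap\vZ}\ge1\\
\Omega(\vX,\vY)&\isdef\nm{Mark}(\vX)\wedge\forall\vZ~.~
  \big(\card{\vY\cap\vZ}=1\wedge\omega(\vZ)\big)\rightarrow\card{\vX\cap\vZ}=1\\
\nm{Inv}(\vX,\vY)&\isdef\Theta(\vX,\vY)\wedge\Omega(\vX,\vY)\wedge\nm{Init}(\vY)\wedge\nm{RewrTree}
\end{align*}
\begin{align*}
\nm{DeadLock}(\vX)&\isdef\forall\vU\forall\vV~.~\Phi(\vU,\vV)\rightarrow\vU\not\subseteq\vX\\
\nm{ErrSet}_{\tuple{q_1,\ldots,q_n}}(\vX)&\isdef\bigwedge_{q\in Q}\card{X_q}\ge\card{\{i\mid q_i=q\}}.
\end{align*}

\subsection{Soundness}
\label{sec:soundness}

Fix a model $(\alpha,\mk_0)$ of $\phi$. We first write down its derivation,
keeping the values of the variables.

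\begin{lemma}\label{lem:tree}
There are a rewriting tree $\tree$ and stores $s_w$, for $w\in\tree$, such that:
\begin{enumerate}
\item[(a)] $s_w(z)=s_{wd}(z')$ whenever $(\rho_w,z)\xrightarrow{d}(\rho_{wd},z')$;
\item[(b)] $(\alpha,\mk_0)$ is the composition, over all $w\in\tree$, of the
  configurations described under $s_w$ by the component and interaction atoms
  of $\rho_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a configuration satisfies the body of a rule $\rho$ under a
store $s$. By induction on the derivation of this fact, we build a tree for
it, with root label $\rho$ and with $s_\epsilon$ equal to $s$ on the
parameters. The witnesses for the quantifiers give $s_\epsilon$, and the
configuration splits into one part per atom. The part of the $d$-th predicate
atom satisfies, by a smaller derivation, the body of a rule for that
predicate, with the parameters set to the values of the arguments. Attach its
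tree as the $d$-th subtree. Then (a) and (b) hold by construction. For
$\rho=\rho_\phi$, Assumption~\ref{ass:root} ensures that only the root is
labeled $\rho_\phi$.
\end{proof}

Interpret $\vR$ by this tree. A node $v$ \emph{creates} the component
$\cC[s_v(x)]$ if $\rho_v$ contains an atom $\cC^q(x)$. Each node creates at most
one component, by Assumption~\ref{ass:one}. Each component of $\alpha$ has
exactly one creator, by (b), because composition is a disjoint union. We may
therefore \emph{write the place $q[u]$ of a component $\cC[u]$ as $(q,v)$, where
$v$ is its creator}. In this notation, the places are the pairs $(q,v)$ such
that $q\in Q_\cC$ and $v$ has type $\cC$, for some $\cC$. Every marking satisfies
$\nm{Mark}$, and $\mk_0$ satisfies $\nm{Init}$ by (b).

\begin{lemma}\label{lem:path}
If $\rho_w$ provides $\cC$ for $z$, then $\cC[s_w(z)]\in\alpha$, and a node $v$ of
type $\cC$ satisfies $\nm{Path}^z_{\rho_w}(w,v)$ if and only if it creates
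$\cC[s_w(z)]$.
\end{lemma}

\begin{proof}
Since creators are unique, it suffices to prove two claims.

\emph{Some node $v$ of type $\cC$ satisfies $\nm{Path}^z_{\rho_w}(w,v)$.} Start at
$w$ with the variable $z$, and stop as soon as the current rule has a
component atom of type $\cC$ on the current variable. Otherwise, the variable
occurs in a position of type $\cC$ of a predicate atom, and we move to the
corresponding child and parameter. By tightness, the rule of the child
provides $\cC$ for this parameter. As $\tree$ is finite, we stop at some node
$v$, which has type $\cC$. Let $W_\sigma$ be the set of nodes visited with slot
$\sigma$. These sets are disjoint and satisfy (P1)--(P4).

\emph{Every node $v$ satisfying $\nm{Path}^z_{\rho_w}(w,v)$ creates a component
with index $s_w(z)$.} Start at $w\in W_{(\rho_w,z)}$ and apply (P2) as long as
the current node differs from $v$. By (P4), each new node belongs to $\tree$ and
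is labeled with the rule of its slot. So, by (a), the variable of that slot
still has the value $s_w(z)$. Each step goes down the finite tree $\tree$, so we
arrive at $v$. The slot with which we arrive is final, by (P1) and the
disjointness of the sets $W_\sigma$.
\end{proof}

\begin{lemma}\label{lem:flow}
If $\vU$ is a set of places, then $\Phi(\vU,\vV)$ holds if and only if
$(\vU,\vV)=(\pre{t},\post{t})$ for some transition $t$.
\end{lemma}

\begin{proof}
By (b), the interactions of $\alpha$ are the $\cI[s_w(z_1),\ldots,s_w(z_k)]$,
where $w\in\tree$ and $\cI(z_1,\ldots,z_k)$ is an atom of $\rho_w$. Hence both
sides of the equivalence range over a node $w=y_0$, such an atom, and a tuple
$\tuple{q_i\xrightarrow{p_i}q'_i}_{i\le k}\in\nm{Sync}(\cI)$. Fix these, and let
$\cC_i=\nm{comp}(p_i)$. Since $\vU$ consists of places and $q_i\in Q_{\cC_i}$,
the equation for $\vU$ in \eqref{eq:flow} restricts $y_i$ to nodes of type
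$\cC_i$. By tightness, $\rho_w$ provides $\cC_i$ for $z_i$. So, by
Lemma~\ref{lem:path}, the $i$-th path conjunct says exactly that $y_i$ creates
the $i$-th participant $\cC_i[s_w(z_i)]$. The disequalities then say that the
participants are pairwise distinct, and the two equations say that $\vU$ and
$\vV$ are the pre-set and the post-set of the resulting transition.
\end{proof}

\begin{theorem}\label{thm:sound}
Let $\phi$ be a sentence, $\Delta$ a tight set of rules satisfying
Assumptions~\ref{ass:root} and~\ref{ass:one}, $\beta$ a behavior map and
$q_1,\ldots,q_n$ states.
\begin{enumerate}
\item If $\nm{DeadLock}(\vX)\wedge\nm{Inv}(\vX,\vY)$ is unsatisfiable, then the
  answer to $\nm{deadlock}(\phi,\Delta,\beta)$ is negative.
\item If $\nm{ErrSet}_{\tuple{q_1,\ldots,q_n}}(\vX)\wedge\nm{Inv}(\vX,\vY)$ is
  unsatisfiable, then the answer to
  $\nm{reach}(\phi,\tuple{q_1,\ldots,q_n},\Delta,\beta)$ is negative.
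\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a query is positive, as witnessed by a model $(\alpha,\mk_0)$ and a
run $\mk_0,\ldots,\mk_\ell$. Interpret $\vR$ as above, and put $\vY=\mk_0$ and
$\vX=\mk_\ell$. We have already seen that $\nm{RewrTree}$, $\nm{Init}(\vY)$ and
$\nm{Mark}(\vX)$ hold.

To check $\Theta$ and $\Omega$, take any $\vZ$ and let
$c_i=\card{\vZ\cap\mk_i}$. If $t$ leads from $\mk_i$ to $\mk_{i+1}$, let
$a=\card{\vZ\cap\pre{t}}$ and $b=\card{\vZ\cap\post{t}}$. These numbers count
pairs, because a subset of a marking has at most one pair per node. Thus
\[a\le c_i\qquad\text{and}\qquad c_{i+1}=c_i-a+b .\]
Moreover, $\Phi(\pre{t},\post{t})$ holds by Lemma~\ref{lem:flow}. If $\theta(\vZ)$
and $c_i\ge1$, then $a=0$ or $b\ge1$, so $c_{i+1}\ge1$. If $\omega(\vZ)$ and
$c_i=1$, then $a\le1$, so $b=a$ and $c_{i+1}=1$. By induction on $i$, we obtain
$\nm{Inv}(\vX,\vY)$.

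For the first query, $\Phi(\vU,\vV)$ and $\vU\subseteq\mk_\ell$ would give a
transition enabled in $\mk_\ell$, by Lemma~\ref{lem:flow}. As $\mk_\ell$ is a
deadlock, $\nm{DeadLock}(\vX)$ holds. For the second query, $\mk_\ell$ contains
$n$ distinct pairs with states $q_1,\ldots,q_n$, so
$\nm{ErrSet}_{\tuple{q_1,\ldots,q_n}}(\vX)$ holds. In each case the verification
condition is satisfiable.
\end{proof}

\begin{example}
At a node $v$ labeled with a $\nm{Row}$ rule of \S\ref{sec:example}, the variable
$x$ has two paths. One ends at $v$, which creates a philosopher, and the other
at $v1$, which creates a fork. So the canonical store of \cite{BIS} is
undefined, and $\Phi$ has solutions that attach a philosopher's state to a
fork. Thus the conclusions of Lemmas~2 and~10 of \cite{BIS} fail for these
rules. Theorem~\ref{thm:sound} still applies, because in such a solution $\vU$
is not a set of places.
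\end{example}

\section{Related Work}
\label{sec:related}

The model, the logic, tightness and the verification conditions are all due
to Bozga, Iosif and Sifakis~\cite{BIS}. Their method continues work of Bozga
and Iosif~\cite{BI20,BI21} on architectures described by a term algebra. In
\cite{BI20}, the rules are first normalized so that every variable is
instantiated once.

The counting argument for traps and mutexes in our last proof is classical in
Petri net theory, see e.g.\ \cite{Sifakis}. The encoding of such invariants in
\wsks\ was developed by Bozga, Esparza, Iosif, Sifakis and
Welzel~\cite{BEISW}. There the interactions are given from the start by a
formula over tree nodes, so no variables have to be tracked. Esparza, Raskin
and Welzel-Mohr~\cite{ERW} generalize trap invariants within regular model
checking, where the transition relation is likewise part of the input.

Lemma~\ref{lem:tree} is the standard unfolding of an inductive definition.
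Matching allocated objects with nodes of an unfolding tree, and following
parameters through that tree in monadic second-order logic, are techniques
used for Separation Logic by Iosif, Rogalewicz and Simacek~\cite{IRS} and for a
logic of relations by Iosif and Zuleger~\cite{IZ}. Nodes also serve as
component indices in \cite{BIS}. Our contribution is the observation, made in
Lemmas~\ref{lem:path} and~\ref{lem:flow}, that the values in the given
derivation and the types of the states already determine the participants of
each transition.

The undecidability of parameterized verification goes back to Apt and
Kozen~\cite{AK} and, for rings of identical machines, to
Suzuki~\cite{Suzuki}. Theorem~\ref{thm:undec} adapts this classical simulation
to a fixed signature. Bozga, Iosif, Sangnier and Villani~\cite{BISV} use
two-counter machines to prove a related result for networks given by graph
grammars, which they verify by a counting abstraction.

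\section{Conclusions and Future Work}
\label{sec:conclusion}

The soundness of the verification conditions of \cite{BIS} comes from three
properties of a derivation. Separation gives each component a single creator,
parameter passing preserves values, and tightness leads from each argument of
an interaction to a creator of the right type. The argument concerns soundness
only, and says nothing about how often the test succeeds on safe systems. It
would be interesting to find an equally short treatment of rules that are not
tight, where a participant may be declared through an unrelated variable that
happens to have the same value.

\appendix

\section{Three Misprints in the Original Formul{\ae}}
\label{app:misprints}

In three places, the figures of the arXiv version of \cite{BIS} disagree with
the accompanying text, and \S\ref{sec:conditions} follows the text. For each of
them, we give a positive query whose verification condition is unsatisfiable
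if the figure is read literally. The examples are tight and meet the
assumptions of \cite{BIS}. They use one component type and the rules
$\pB_q(x)\leftarrow\cC^q(x)$, one per state $q$. This appendix is not needed for
the proofs above.

\paragraph{The flow formula}
Figure~9 has $y_i\ne y_j\vee\nm{comp}(p_i)=\nm{comp}(p_j)$, where the equality
should be a disequality. Take one state $q$, the move $q\xrightarrow{p}q$, a
type $\cI$ with ports $\tuple{p,p}$, and $\phi=\exists y~.~\cI(y,y)*\pB_q(y)$.
There is no transition, so the only marking $\mk$ is a deadlock. But the printed
$\Phi(\mk,\mk)$ holds, so $\nm{DeadLock}(\mk)$ fails.

\paragraph{The mutex invariant}
Figure~10 has $\omega(\vY)$ in place of $\omega(\vZ)$. Take the moves
$q\xrightarrow{p}q$ and $q\xrightarrow{p'}q'$, and three components in state $q$
joined by one interaction with ports $\tuple{p,p,p'}$. The initial marking $\vY$
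meets the pre-set in three places and the post-set in two, so $\omega(\vY)$
holds. Taking singletons for $\vZ$, the printed $\Omega$ forces $\vX=\vY$,
although $q'$ is reachable.

\paragraph{The path formula}
Figure~7 has an extra disjunct in each of (P2) and (P3), in which parent and
child are exchanged. Take states $q$ and $r$, the single move
$q\xrightarrow{p}q$, a unary type $\cI$ with port $p$, and
\begin{align*}
\phi&=\exists y_1\ldots\exists y_5~.~\cI(y_1)*\cI(y_3)*\pA(y_1,\ldots,y_5)\\
\rho:\quad\pA(x_1,\ldots,x_5)&\leftarrow\pA(x_2,x_1,x_4,x_5,x_3)\\
\pA(x_1,\ldots,x_5)&\leftarrow\pB_q(x_1)*\pB_r(x_2)*\pB_q(x_3)*\pB_r(x_4)*\pB_q(x_5).
\end{align*}
Every solution of $\Phi$ has $\vU=\vV$, so $\Theta$ forces $\vX=\vY$. With $n$ uses
of $\rho$, this marking is a deadlock exactly when $n\equiv5\pmod 6$. For these
$n$, take the first three nodes of the path of $y_1$ and the last four nodes of
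the path of $y_2$, with their slots. The two loose ends satisfy the extra
disjuncts, because
$(\rho,x_1)\xrightarrow{1}(\rho,x_2)\xrightarrow{1}(\rho,x_1)$. So the printed
formula links $y_1$ to a component in state $q$, and $\nm{DeadLock}(\vY)$ fails
for every $n$.

\begin{thebibliography}{99}

\bibitem{BIS}
M.~Bozga, R.~Iosif, J.~Sifakis, Verification of component-based systems with
recursive architectures, arXiv:2112.08292 (2021). Journal version in
Theoretical Computer Science (2023).

\bibitem{Suzuki}
I.~Suzuki, Proving properties of a ring of finite-state machines, Information
Processing Letters 28~(4) (1988) 213--214.

\bibitem{TW}
J.~W. Thatcher, J.~B. Wright, Generalized finite automata theory with an
application to a decision problem of second-order logic, Mathematical Systems
Theory 2 (1968) 57--81.

\bibitem{BI20}
M.~Bozga, R.~Iosif, Verifying safety properties of inductively defined
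parameterized systems, arXiv:2008.04160 (2020).

\bibitem{BI21}
M.~Bozga, R.~Iosif, Specification and safety verification of parametric
hierarchical distributed systems, in: FACS 2021, Vol. 13077 of LNCS, Springer,
2021, pp. 95--114.

\bibitem{Sifakis}
J.~Sifakis, Structural properties of Petri nets, in: MFCS 1978, Vol.~64 of LNCS,
Springer, 1978, pp. 474--483.

\bibitem{BEISW}
M.~Bozga, J.~Esparza, R.~Iosif, J.~Sifakis, C.~Welzel, Structural invariants for
the verification of systems with parameterized architectures, in: TACAS 2020,
Vol. 12078 of LNCS, Springer, 2020, pp. 228--246.

\bibitem{ERW}
J.~Esparza, M.~Raskin, C.~Welzel-Mohr, Regular model checking upside-down: an
invariant-based approach, arXiv:2205.03060 (2022).

\bibitem{IRS}
R.~Iosif, A.~Rogalewicz, J.~Simacek, The tree width of separation logic with
recursive definitions, arXiv:1301.5139 (2013).

\bibitem{IZ}
R.~Iosif, F.~Zuleger, Expressiveness results for an inductive logic of separated
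relations, arXiv:2307.02381 (2023).

\bibitem{AK}
K.~R. Apt, D.~C. Kozen, Limits for automatic verification of finite-state
concurrent systems, Information Processing Letters 22~(6) (1986) 307--309.

\bibitem{BISV}
M.~Bozga, R.~Iosif, A.~Sangnier, N.~Villani, Counting abstraction for the
verification of structured parameterized networks, arXiv:2502.15391 (2025).

\end{thebibliography}

\end{document}
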